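# How Fast a Co-Learning Robot Can Identify a Human's Learning Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robot that interacts with a Rescorla-Wagner learner sees one binary action per interaction, but sees neither the learning rate nor the internal state. We determine how fast the learning rate can be identified when it is below one half. Although there is no noise, the optimal worst-case error after $T$ interactions is $2^{-\Theta(\sqrt T)}$. For almost every decision threshold and learning rate, the robot can obtain $(1+o(1))\sqrt{2T}$ bits of the rate and no more. We also show that $n$ bits cost on the order of $n^2$ mismatches. Finally, the initial state can typically be recovered by a robot that is told the learning rate in advance, but never by a robot that has to learn it.**

## I. Introduction

In human-robot co-learning, each action that a robot takes to learn about a human also changes the human. Young, Yao and Zhang [1] study this loop with two actions and the Rescorla-Wagner model [2]. They show that their Dual Expert Algorithm (DEA) can chatter, meaning that both partners switch and mismatch forever, and that a modification called HADEA cannot. They remark that the learning rate $\gamma$ and the internal state of the human are hidden from the robot. Under either algorithm, the observed actions reveal only the human's first action and the number of mismatches needed to reverse it. This paper asks how much a robot could find out if it tried.

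The question belongs to system identification with binary sensors [3], [4]. That theory treats finite impulse responses with real inputs, so without noise an uncertainty interval can be bisected in a bounded number of steps. Closer to our setting, Daubechies and Yılmaz [5] recover the unknown base of a beta-encoder from its bits with exponential precision, using an expanding recursion. In both cases the number of bits learned is linear in time.

Here the input is binary and the recursion contracts, which changes the answer. A human action is informative only when the internal state is very close to the decision threshold. The next robot action moves the state away, and returning it with $n$ bits of accuracy takes about $n$ interactions. Thus the $n$-th bit costs about $n$ interactions, and $T$ interactions give about $\sqrt{2T}$ bits.

Steering the state is a problem about the sums $\sum\pm\beta^j$, for which we use greedy expansions [6] and ideas from the transversality method [7]. Persson and Reeve [8] and Baker [9] obtain approximation by $k$-term sums at scales near $2^{-k}$, for infinitely many $k$ and typical $\beta$ below about $2/3$. We need approximation for all large $k$ and for typical $\beta$ in $(1/2,1)$. We derive this auxiliary fact by the decoupling method of Gan, Guo and Wang [10].

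The contributions are the following, and to our knowledge they are the first identification rates for this system.

1. The optimal worst-case error is $2^{-\Theta(\sqrt T)}$ (Theorem 4.3).
2. For almost every threshold and learning rate, the optimal number of bits is $(1+o(1))\sqrt{2T}$ (Theorem 5.5). For the particular threshold $0$ used in [1], we bound the constant but do not determine it.
3. However long the robot waits, $n$ bits typically require $\Omega(n^2)$ mismatches (Theorem 3.5).
4. No policy recovers the initial state for a typical unknown rate (Theorem 3.6), although this is typically possible when the rate is known (Theorem 5.6).

## II. Problem Setup

Logarithms have base 2, $|E|$ is the Lebesgue measure of a set $E$, and "a.e." means Lebesgue almost every. The positive constants $c,C$ may change from line to line.

### A. Human Learning Model

At interaction $t\ge0$, the robot plays $\lambda_t\in\{\pm1\}$ and the human simultaneously plays $A_t\in\{\pm1\}$. With $\beta=1-\gamma$ and $V_0\in[-1,1]$,

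$$V_{t+1}=\beta V_t+(1-\beta)\lambda_t,\qquad A_t=\begin{cases}1& V_t\ge\theta\\-1&V_t<\theta.\end{cases}\tag{1}$$

A *mismatch* is an interaction with $A_t\neq\lambda_t$. The threshold $\theta\in(-1,1)$ is known, and $\theta=0$ is the model of [1]. If wrongly playing $\pm1$ costs the human $c_\pm$, a best response to the expectation $V_t$ has $\theta=(c_+-c_-)/(c_++c_-)$.

If $\theta=0$ and $\gamma>1/2$, then $A_{t+1}=\lambda_t$ always holds, so such rates cannot be distinguished. We therefore assume that $\beta$ lies in a known interval $J=[a,b]$ with $1/2<a<b<1$.

### B. Robot Policies

A *policy* chooses $\lambda_t$ from $A_0,\dots,A_{t-1}$, and forms an estimate $\hat\beta_T$ from the *record* $A_0,\dots,A_T$. Its *precision* is

$$P_T=-\log|\hat\beta_T-\beta|.$$

We consider deterministic policies. The a.e. limits of Section III extend to randomized policies by conditioning on the random seed.

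### C. Words and Power Series

For a sequence $x\in[-1,1]^{\mathbb N}$ and a word $w\in\{\pm1\}^k$ of length $|w|=k\geq1$, let

$$f_x(\beta)=(1-\beta)\sum_{j\ge0}x_j\beta^j,\qquad S_w(\beta)=(1-\beta)\sum_{j<k}w_j\beta^j,\qquad g_w=f_{www\cdots}=\frac{S_w}{1-\beta^k}.$$

There is a constant $L$ with $|f_x'|,|f_x''|\le L$ on $J$. If two sequences share their first $k$ entries, their functions differ by at most $2\beta^k$ and their derivatives by $O(kb^k)$.

By (1), $V_t=f_x(\beta)$ for $x=(\lambda_{t-1},\dots,\lambda_0,V_0,V_0,\dots)$. We write $V_t(\cdot)$ for this function of $\beta$, with the actions and $V_0$ held fixed. It is a polynomial of degree at most $t$.

To *play* $w$ means to take the actions $w_{k-1},\dots,w_0$ in this order. Playing $w$ from time $t$ gives

$$V_{t+k}-\theta=(1-\beta^k)\big(g_w(\beta)-\theta\big)+\beta^k(V_t-\theta).\tag{2}$$

Let $\mathcal F$ be the set of series $R(\beta)=1+\sum_{j\ge1}r_j\beta^j$ with real coefficients $|r_j|\le(1+|\theta|)/(1-|\theta|)$.

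*Lemma 2.1:* There is an integer $N\ge1$, depending on $J$ and $\theta$, such that

$$\max_{0\le i\le N}|R^{(i)}(\beta)|\ge c\qquad(R\in\mathcal F,\ \beta\in J),\tag{3}$$

and such that, whenever $x_0=\pm1$,

$$|\{\beta\in J:|f_x(\beta)-\theta|\le\delta\}|\le C\delta^{1/N}.\tag{4}$$

If $\theta=0$, $b\le2/3$ and $x\in\{\pm1\}^{\mathbb N}$, then (4) holds with exponent 1.

*Proof:* If (3) failed for all $N$ and $c$, compactness would give some $R\in\mathcal F$ that vanishes to infinite order at a point of $J$. This contradicts $R(0)=1$.

The derivatives of each order are uniformly bounded. Hence, for each $R$, we can cut $J$ into boundedly many intervals on each of which $|R^{(i)}|\ge c/2$ for one $i\le N$. If $i\ge1$, the standard sublevel estimate bounds the measure of $\{|R|\le\delta\}$ in that interval by $C\delta^{1/i}$. If $i=0$, this set is empty for small $\delta$. Since $f_x-\theta=(1-\beta)(x_0-\theta)R$ with $R\in\mathcal F$, we obtain (4).

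By [11], no series with constant term 1 and coefficients in $\{-1,0,1\}$ has a double zero in $(0,2/3]$. On this compact class the same argument works with $N=1$. □

## III. Identification Analysis

In this section we fix $V_0$ and allow the policy to know it. Call $\beta$ *$D$-regular* if there is $c>0$ such that $|g_w(\beta)-\theta|\ge c2^{-D|w|}$ for all words $w$.

*Lemma 3.1:* For every $\theta$, a.e. $\beta\in J$ is $D$-regular for all $D>N$. For a.e. $\theta$, a.e. $\beta\in J$ is $D$-regular for all $D>1$. The latter conclusion also holds if $\theta=0$ and $b\le2/3$.

*Proof:* Consider the event that $|g_w(\beta)-\theta|\le2^{-Dk}$ for some word of length $k$. For fixed $\theta$, its measure in $\beta$ is at most $C2^{k-Dk/N}$ by (4), and at most $C2^{k-Dk}$ in the last case. For fixed $\beta$, its measure in $\theta$ is at most $2^{k+1-Dk}$. The equalities $g_w(\beta)=\theta$ hold only on null sets. The Borel-Cantelli lemma and Fubini's theorem give the claims. □

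Let $Q_m$ be the dyadic interval of length $2^{-m}$ that contains the true $\beta$, intersected with $J$. Call a time $t$ *$m$-critical* if $V_t(\cdot)$ takes both a value below $\theta$ and a value at least $\theta$ on $Q_m$. At such a time,

$$|V_t-\theta|\le L2^{-m}.\tag{5}$$

The record can be *decoded* from $Q_m$ and the list of human actions at $m$-critical times. Indeed, the record before $t$ determines $V_t(\cdot)$, and therefore determines whether $t$ is critical. If it is, we read $A_t$ from the list. If it is not, $Q_m$ determines $A_t$.

*Lemma 3.2:* If $\beta$ is $D$-regular, distinct $m$-critical times are at least $m/D-C$ apart. Here $C$ depends only on $J$, $D$ and the regularity constant.

*Proof:* If $t$ and $t+k$ are $m$-critical, then (2) and (5) give $(1-b)c2^{-Dk}\le2L2^{-m}$. □

*Theorem 3.3:* For every policy, which may depend on the horizon $T$, a.e. $D$-regular $\beta$ satisfies

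$$\limsup_{T\to\infty}P_T/\sqrt T\le\sqrt{2D}.$$

*Proof:* For large $T$, let $q=\lceil T^{1/4}\rceil$ and $r=q-\lceil6\log T\rceil$. Let $\tau_j$ be the first $jq$-critical time in $[0,T]$, or $T+1$ if there is none. The intervals $Q_m$ are nested, so $\tau_j\le\tau_{j+1}$.

For $1\le j\le T$, let $E_j$ be the set of $\beta$ such that $P_T\ge(j+1)q$ and the window $[\tau_j,\tau_{j+1})$ contains at most $r$ times that are $jq$-critical. On $E_j$, the record before $\tau_{j+1}$ can be decoded from $Q_{jq}$, the number $\tau_{j+1}$ and $r$ bits. There are at most $(T+2)2^{jq+r}$ such records.

If $\tau_{j+1}=T+1$, this record determines $\hat\beta_T$, which is within $2^{-(j+1)q}$ of $\beta$. Otherwise it determines the nonconstant polynomial $V_{\tau_{j+1}}(\cdot)-\theta$. This polynomial has at most $T$ roots, and one of them is within $2^{-(j+1)q}$ of $\beta$. Therefore

$$|E_j|\le(T+2)2^{jq+r}\cdot2T\cdot2^{-(j+1)q}=O(T^{-4}).$$

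By Borel-Cantelli, a.e. $\beta$ avoids $E_1,\dots,E_T$ for all large $T$.

Take such a $\beta$ that is $D$-regular, and let $h=\min(T,\lfloor P_T/q\rfloor-1)$. If $h<1$, then $P_T<2q$. Otherwise each of the first $h$ windows contains more than $r$ critical times of its own level. The windows are disjoint, so Lemma 3.2 gives

$$T\ge\sum_{j=1}^h r\Big(\frac{jq}{D}-C\Big)\ge(1-o(1))\frac{(hq)^2}{2D}.$$

Hence $h<T$, and $P_T\le(h+2)q\le(1+o(1))\sqrt{2DT}$. □

Next we count mismatches instead of interactions. The *$M$-record* is the record stopped at the $M$-th mismatch, or the whole infinite record if there are fewer than $M$ mismatches.

*Lemma 3.4:* For every $\eta>0$, there are a set $J_\eta\subset J$ with $|J\setminus J_\eta|<\eta$ and a constant $C_\eta$ with the following property. For every policy and every $M\ge1$, the parameters in $J_\eta$ produce at most $2^{C_\eta\sqrt M}$ different $M$-records.

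*Proof:* If $A_t=\lambda_t$, then $V_{t+1}$ lies between $V_t$ and $\lambda_t$, so $A_{t+1}=A_t$, as in [1, Theorem 4.1]. Thus a switch $\lambda_{t+1}\ne\lambda_t$ forces a mismatch at $t$ or $t+1$. The robot therefore switches at most $2M$ times during an $M$-record.

Choose $\varepsilon>0$ so small that only $O(b^{-k/(2N)})$ words of length $k$ have at most $\varepsilon k$ sign changes. By (4) and Borel-Cantelli, for a.e. $\beta$ there is $k_0$ such that

$$|w|=k\ge k_0,\quad |g_w(\beta)-\theta|\le3b^k\quad\Longrightarrow\quad w\text{ has more than }\varepsilon k\text{ sign changes}.\tag{6}$$

Let $D=N+1$. Choose $J_\eta$ so that $k_0$ and the $D$-regularity constant are uniform on it.

Let $k=\lfloor m/(2D)\rfloor$. For all $m$ above some $m_0$, we have $k\ge k_0$ and $L2^{-m}\le b^k$, and $m$-critical times are at least $k$ apart. If $t\ge k$ is $m$-critical, then by (5) the word $(\lambda_{t-1},\dots,\lambda_{t-k})$ satisfies the hypothesis of (6). These blocks of actions are disjoint. An $M$-record thus has at most $1+2M/(\varepsilon k)$ critical times.

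Decoding now gives at most $2^{m+1+2M/(\varepsilon k)}$ records. Take $m=m_0+\lceil\sqrt M\rceil$. □

*Theorem 3.5:* For every policy and a.e. $\beta$, estimates formed from the $M$-records have precision $O(\sqrt M)$ as $M\to\infty$.

*Proof:* By Lemma 3.4, the set of $\beta\in J_\eta$ with precision at least $(C_\eta+1)\sqrt M$ has measure at most $2^{1-\sqrt M}$. Apply Borel-Cantelli and let $\eta\to0$. □

The same count shows that the initial state stays hidden forever.

*Theorem 3.6:* Fix a policy and $V_0\ne\theta$. For a.e. $\beta\in J$, all initial states in some neighborhood of $V_0$ produce the same infinite record.

*Proof:* For $t\ge1$, the parameters in $J_\eta$ produce at most $2^{C_\eta\sqrt t}$ functions $V_t(\cdot)$, by Lemma 3.4. Hence (4) gives

$$|\{\beta\in J_\eta:|V_t-\theta|\le b^t\}|\le C2^{C_\eta\sqrt t}\,b^{t/N},$$

which is summable in $t$. Also, $V_t=\theta$ occurs for only countably many $\beta$. Letting $\eta\to0$, we find that $\delta=\inf_t\beta^{-t}|V_t-\theta|$ is positive for a.e. $\beta$.

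Now change $V_0$ by less than $\delta$. As long as the robot's actions are unchanged, $V_t$ changes by less than $\delta\beta^t$, so $A_t$ is unchanged. Induction on $t$ completes the proof. □

## IV. Identification Algorithm

From now on the robot does not know $V_0$. We describe the constructions for $\theta\ge0$. Reversing all signs handles $\theta<0$, since we never use the tie rule in (1).

*Lemma 4.1:* There is $c_0\in(0,1/2]$ such that, for every $\beta_*\in J$, some $x\in\{\pm1\}^{\mathbb N}$ satisfies $f_x(\beta_*)=\theta$ and $f_x'\le-c_0$ on $J\cap[a,\beta_*+c_0]$.

*Proof:* Let $z_0=(1+\theta)/(2(1-\beta_*))$, which exceeds 1. Define the greedy digits by $d_i=1$ if $z_i\ge1$ and $d_i=0$ otherwise, with $z_{i+1}=(z_i-d_i)/\beta_*$.

If the first $i$ digits are 1, then $z_i\ge0$ gives $\beta_*^i\ge(1-\theta)/2$. So there is a first index $m\ge1$ with $d_m=0$, and $m$ is bounded uniformly on $J$. We have $z_m<1$, and the interval $[0,1/\beta_*)$ is invariant because $\beta_*>1/2$. It follows that $z_i=Z_i(\beta_*)$, where $Z_i(\beta)=\sum_jd_{i+j}\beta^j$. With $x_i=2d_i-1$ we get $f_x(\beta_*)=\theta$.

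Let $a\le\beta\le\beta_*$. Each $Z_i$ is nondecreasing in $\beta$, so $Z_m<1$ and $Z_i<1/\beta$ for $i>m$. Using $Z_{m-1}=1+\beta Z_m$ and $\beta Z_{m+1}=Z_m$, we obtain

$$Z_{m-1}'=\sum_{i\ge0}\beta^iZ_{m+i}\le2Z_m+\frac{\beta}{1-\beta}.$$

The function $F=2(1-\beta)Z_{m-1}-1$ therefore satisfies

$$F'/2\le(2-3\beta)Z_m-(1-\beta)\le-\min(1-\beta,\,2\beta-1).$$

Since $f_x=1-\beta^{m-1}(1-F)$ and $F\le1$, we have $f_x'\le\beta^{m-1}F'\le-c$. The bound $|f_x''|\le L$ extends this, with a smaller constant, a fixed distance beyond $\beta_*$. □

A *test* is a word whose last letter is 1. If a test of length $k$ is played from time $t$, its *answer* is $A_{t+k}$. Every test begins with the action 1. The robot can thus play $\lambda_{t+k}=1$ while observing the answer, and choose the rest of the next test afterwards. With $x$ from Lemma 4.1, we call $x_0\cdots x_{k-1}1$ a *greedy test* at $\beta_*$. It leaves the state within $2\beta^k$ of $f_x(\beta)$.

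The algorithm starts with a *sweep*. Let $\delta=c_0/3$ and choose $k$ with $2b^k<c_0\delta$. Play the greedy test at each grid point $\beta_*=a+i\delta\in J$. The answer is 1 if $\beta\le\beta_*-\delta$, and it is $-1$ if $\beta_*+\delta\le\beta\le\beta_*+2\delta$. Let $\bar\beta$ be the largest grid point answered $-1$, or $a$ if there is none. Then $I=[\bar\beta-\delta,\bar\beta+2\delta]\cap J$ contains $\beta$, and $|I|\le c_0$.

Given $I$ and the past actions, let $I_A(w)$ be the smallest closed interval containing every parameter in $I$ for which some initial state leads to the answer $A$ to the test $w$. The *gain* of $w$ is

$$\Delta(w)=\log\frac{|I|}{\max(|I_1(w)|,|I_{-1}(w)|)}\in[0,1].$$

**Algorithm 1** Learning Rate Identification

1: Run the sweep to obtain $I$

2: **loop**

3: $\quad$ Choose a test $w$ that maximizes $\Delta(w)/|w|$

4: $\quad$ Play $w$ and observe its answer $A$

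5: $\quad$ Replace $I$ by a closed subinterval of length $2^{-\Delta(w)}|I|$ containing $I_A(w)$

The estimate is the midpoint of $I$, and $\beta\in I$ always holds. We write $n=-\log|I|\ge1$. We will see that some test always has positive gain. Since $\Delta\le1$, the maximum in line 3 is then attained.

*Lemma 4.2:* Suppose that every test chosen from time $t_0$ on has $\Delta(w)/|w|\ge\alpha/n$, where a test begins at $t_0$. Then $P_T\ge\sqrt{2\alpha(T-t_0)}-1$ for $T\ge t_0$.

*Proof:* Such a test raises $n$ to $n+\Delta$ and has length at most $n\Delta/\alpha\le((n+\Delta)^2-n^2)/(2\alpha)$. Summing through the test in progress at time $T$ gives $T-t_0\le(n+1)^2/(2\alpha)$. Finally, $P_T\ge n$. □

*Theorem 4.3:* For every $\theta$,

$$\inf_{\text{policies}}\ \sup_{\beta\in J,\ V_0}|\hat\beta_T-\beta|=2^{-\Theta(\sqrt T)}.$$

Algorithm 1 attains this order. For every $\beta\in J$ and every $V_0$, it also satisfies $\liminf P_T/\sqrt T\ge\sqrt{2\log(1/\beta)}$.

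*Proof:* Fix $\sigma\in(0,1/2)$. Take the greedy test at the midpoint of $I$, with the least $k$ such that $2(\max I)^k<c_0\sigma|I|$. By Lemma 4.1, the answer is 1 for parameters at least $\sigma|I|$ to the left of the midpoint, and $-1$ for those at least $\sigma|I|$ to the right. Thus

$$\Delta(w)\ge-\log(1/2+\sigma),\qquad |w|=\frac{n}{\log(1/\max I)}+O_\sigma(1).$$

With $\sigma=1/4$, Lemma 4.2 gives $P_T\ge c\sqrt T-C$ uniformly, and $I$ shrinks to $\beta$. With $\sigma$ small, the lemma then applies eventually for any $\alpha<\log(1/\beta)$.

For the lower bound on the error, apply Lemma 3.4 with $\eta=|J|/2$ and $M=T+1$. Any policy produces at most $2^{C\sqrt T}$ estimates on a set of measure at least $|J|/2$. Its worst-case error is therefore at least $|J|2^{-C\sqrt T}/4$. □

A greedy test waits until the human has forgotten the past, which is slow when $\gamma$ is small. However, the state is already close to $\theta$ after a test, so a word that returns it to $\theta$ is enough.

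Call $\beta$ *$\alpha$-reachable* if there is $c>0$ such that, for all large $k$, some test $w$ of length $k$ satisfies

$$|g_w(\beta)-\theta|\le2^{-\alpha k},\qquad g_w'(\beta)\le-c.\tag{7}$$

*Lemma 4.4:* Let $\alpha>0$. For a.e. $\alpha$-reachable $\beta$ and every $V_0$, Algorithm 1 satisfies $\liminf P_T/\sqrt T\ge\sqrt{2\alpha}$.

*Proof:* Let $G_i$ be the set of parameters for which (7) can be met with $c=1/i$ for all $k\ge i$. Almost every $\alpha$-reachable $\beta$ is a Lebesgue density point of some $G_i$. As $I$ shrinks to such a $\beta$, it contains a point $\beta_*\in G_i$ at distance $o(|I|)$ from its midpoint.

Let $k=\lceil(n+\sqrt n)/\alpha\rceil$, and let $w$ satisfy (7) at $\beta_*$. Then $|g_w(\beta_*)-\theta|=o(|I|)$, and $g_w'\le-1/(2i)$ throughout $I$ when $n$ is large.

Let $t$ be the time of the last answer. The last test had positive gain. So the previous interval contains one parameter whose answer is 1 for all initial states, and another whose answer is $-1$ for all initial states. For every initial state, $V_t(\cdot)$ therefore equals $\theta$ somewhere in that interval. That interval contains $I$ and has length at most $2|I|$, so $|V_t(\cdot)-\theta|\le2L|I|$ on $I$.

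By (2), uniformly in $\beta'\in I$ and in the initial state,

$$V_{t+k}(\beta')-\theta=(1-\beta'^k)\big(g_w(\beta')-g_w(\beta_*)\big)+o(|I|).$$

The answer thus identifies the side of $\beta_*$ on which the parameter lies, except within distance $o(|I|)$ of $\beta_*$. Hence $\Delta(w)=1-o(1)$ and $\Delta(w)/k\ge(\alpha-o(1))/n$. Apply Lemma 4.2. □

## V. Optimal Identification Rate

It remains to show that typical parameters are reachable. We use two published results.

*Decoupling* ([12]; see [13, Theorem 1.2 and Lemma 3.6]). Let $K$ be a power of 2 and let $p\ge m(m+1)$. Let $F_1,\dots,F_K$ be Schwartz functions on $\mathbb R^m$. Suppose that $\widehat F_i$ is supported within $O(K^{-m})$ of the arc $\{(u,\dots,u^m):(i-1)/K\le u\le i/K\}$. Then, for every $\eta>0$,

$$\Big\|\sum_iF_i\Big\|_p\le C_\eta K^{\frac12-\frac{m(m+1)}{2p}+\eta}\Big(\sum_i\|F_i\|_p^2\Big)^{1/2}.\tag{8}$$

The case $p>m(m+1)$ follows from the critical case by interpolation with $p=\infty$. By Fubini's theorem and Minkowski's inequality, (8) also holds in higher dimensions when $m$ independent linear frequency coordinates satisfy the support condition.

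*Equivalence* [14]. Let $\beta\in(1/2,1)$ and let the $x_j$ be independent fair signs. If the law of $f_x(\beta)$ has a density, then this density is positive a.e. on $[-1,1]$.

Fix a Schwartz function $\phi$ with $\widehat\phi=1$ on $[-1,1]$ and $\widehat\phi=0$ outside $[-2,2]$. Let $\phi_\Lambda(y)=\Lambda\phi(\Lambda y)$ and $\psi_\Lambda=\phi_{2\Lambda}-\phi_\Lambda$. The next lemma is a variant of the high-frequency estimate in [10], and its iteration follows [10], [15]. We include a proof of the form we need.

*Lemma 5.1:* Let $d\ge1$, $p=d(d+1)$ and $\pi_s(\mathbf y)=\sum_{i=0}^dy_is^i$. Let $\mu$ be a probability measure on a fixed ball in $\mathbb R^{d+1}$. Suppose that $\Lambda\ge1$ and that every ball of radius $1/\Lambda$ has mass at most $\omega$. Then, for every $\eta>0$,

$$\int_0^1\|(\pi_s\mu)*\psi_\Lambda\|_1\,ds\le C_\eta\Lambda^\eta(\Lambda\omega)^{1/p}.$$

*Proof:* Fix a large multiple $\ell$ of $d!$, and let $K$ be the largest power of 2 with $K^\ell\le\Lambda$. A smooth partition of unity splits $\psi_\Lambda$ into $O(K^d)$ kernels of bounded $L^1$ norm, each with Fourier support of diameter at most $\Lambda K^{-d}$.

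By duality, the contribution of one kernel equals $\int\!\int_0^1G(s,\pi_s\mathbf y)\,ds\,d\mu(\mathbf y)$. Here $|G|\le C$, and every $G(s,\cdot)$ has Fourier support in $\{r:|r-r_0|\le\Lambda K^{-d}\}$ for a common $r_0$ with $\Lambda\le|r_0|\le4\Lambda$.

Choose a Schwartz function $\chi$ with $|\chi|\ge1$ on the fixed ball and with $\widehat\chi$ supported in the unit ball. For an interval $U\subset[0,1]$, let

$$F_U(\mathbf y)=\chi(\mathbf y)\int_UG(s,\pi_s\mathbf y)\,ds.$$

Every frequency $\xi$ of $F_U$ is within distance 1 of some $r(1,s,\dots,s^d)$ with $s\in U$ and $|r-r_0|\le\Lambda K^{-d}$.

For $1\le j\le\ell$, let $\rho=K^{1-j}$, $U=[s_0,s_0+\rho]$ and $m_j=\min(d,\lfloor\ell/j\rfloor)$. Write $s=s_0+\rho u$. For $1\le i\le m_j$,

$$\frac1{r_0\rho^i}\sum_{l=0}^i\binom il(-s_0)^{i-l}\xi_l=u^i+O\Big(K^{-d}+\frac{\rho^{-m_j}}\Lambda\Big)=u^i+O(K^{-m_j}),$$

because $jm_j\le\ell$. So (8) applies in dimension $m_j$ to the $K$ equal subintervals $U'$ of $U$, and gives

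$$\|F_U\|_p\le CK^{1-\frac{m_j(m_j+1)}{2p}+\eta}\max_{U'}\|F_{U'}\|_p.$$

Apply this for $j=1,\dots,\ell$. The final intervals have length $K^{-\ell}$, so they satisfy $\|F_U\|_p\le CK^{-\ell}$. Moreover,

$$\sum_{j=1}^\ell\frac{m_j(m_j+1)}2=\sum_{i=1}^di\cdot\#\{j:m_j\ge i\}=d\ell.$$

Hence $F=F_{[0,1]}$ satisfies $\|F\|_p\le C\Lambda^{\eta-d/p}$.

The frequencies of $F$ have size $O(\Lambda)$. Writing $F$ as its convolution with a Schwartz kernel of width $1/\Lambda$ gives $\int|F|^pd\mu\le C\Lambda^{d+1}\omega\|F\|_p^p$. By Hölder's inequality, each kernel contributes at most $C\Lambda^\eta(\Lambda\omega)^{1/p}$. There are $O(\Lambda^{d/\ell})$ kernels, and both $\eta$ and $d/\ell$ can be taken arbitrarily small. □

*Lemma 5.2:* Assign to each word $v$ a sequence $\bar v\in[-1,1]^{\mathbb N}$ that begins with $v$, and let $0<\alpha<1$. For a.e. $(\beta,y)\in(1/2,1)\times(-1,1)$ and all large $k$, some word $v$ of length $k$ satisfies $|f_{\bar v}(\beta)-y|\le2^{-\alpha k}$.

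*Proof:* Since $J$ is arbitrary, it suffices to treat $\beta\in J$. Fix $\alpha'$ with $\max(\alpha,1/2)<\alpha'<1$. Let $\nu^k_\beta$ be the law of $f_{\bar v}(\beta)$ for a uniformly random word of length $k$. Let $\nu_\beta^\infty$ be the law of $f_x(\beta)$ for independent fair signs. We first show that

$$\int_J\|\nu^k_\beta*\psi_\Lambda\|_1\,d\beta\le C\Lambda^{-c}\qquad(1\le\Lambda\le2^{\alpha'k},\ k\le\infty).\tag{9}$$

Choose $\kappa$ and $\tau>0$ with $\log(1/a)<\kappa<1-N\tau$. Then choose $d\ge N$ with $(d+1)\tau\ge2$. Cut $J$ into $\lceil\Lambda^\tau\rceil$ equal intervals $[\beta_0,\beta_0+h]$. On one of them, replace each random function $s\mapsto f(\beta_0+hs)$ by its Taylor polynomial of degree $d$. The error is $O(\Lambda^{-2})$, which changes the integrand in (9) by $O(\Lambda^{-1})$. Let $\mu$ be the law of the coefficient vector, which lies in a fixed ball.

Suppose that two of the sequences first differ at a place $j<k$. Their functions differ by $\pm2(1-\beta)\beta^jR$ with $R\in\mathcal F$. If their coefficient vectors are within $2/\Lambda$, then the derivatives of this difference at $\beta_0$, of orders $0$ to $N$, are $O(\Lambda^{N\tau-1})$. Leibniz's rule and (3) give

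$$c\le C(j+1)^Na^{-j}\Lambda^{N\tau-1}\le C2^{\kappa j}\Lambda^{N\tau-1}.$$

This bounds from below the length of the prefix shared by all sequences in one ball of radius $1/\Lambda$. The mass of such a ball is therefore at most

$$C\Lambda^{-(1-N\tau)/\kappa}+2^{-k}\le C\Lambda^{-1-c}.$$

Applying Lemma 5.1 on each interval proves (9).

Sum (9) over powers of 2 with $k=\infty$. We find that $\nu_\beta^\infty*\phi_\Lambda$ converges in $L^1(J\times\mathbb R)$, with error $O(\Lambda^{-c})$, to a function $\varrho(\beta,y)$. For a.e. $\beta$ this is the density of $\nu^\infty_\beta$. By [14], $\varrho>0$ a.e. on $J\times(-1,1)$.

Let $\Lambda_0\le\Lambda_1$ be the largest powers of 2 not exceeding $b^{-k/2}$ and $2^{\alpha'k}$. Coupling the first $k$ signs gives $\|(\nu_\beta^k-\nu_\beta^\infty)*\phi_{\Lambda_0}\|_1\le C\Lambda_0b^k$. Adding (9) for the scales between $\Lambda_0$ and $\Lambda_1$, we get

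$$\|\nu^k_\beta*\phi_{\Lambda_1}-\varrho\|_{L^1(J\times\mathbb R)}\le C2^{-ck}.$$

Let $E_k$ be the set of $(\beta,y)\in J\times(-1,1)$ such that $y$ is farther than $2^{-\alpha k}$ from the support of $\nu^k_\beta$. Then

$$\iint_{E_k}|\nu^k_\beta*\phi_{\Lambda_1}|\le\int_{|u|>\Lambda_12^{-\alpha k}}|\phi(u)|\,du\le C2^{-ck}.$$

Thus $\sum_k\iint_{E_k}\varrho<\infty$. Borel-Cantelli and the positivity of $\varrho$ finish the proof. □

At half the exponent, no target has to be excluded.

*Lemma 5.3:* The following holds for a.e. $\beta\in(2^{-1/2},1)$. If $0<\alpha<1/2$ and $Y\subset(-1,1)$ is compact, then for all large $k$, every $y\in Y$ is within $2^{-\alpha k}$ of some $S_v(\beta)$ with $|v|=k$.

*Proof:* Let $v'$ and $v''$ consist of the letters of $v$ in even and odd places. Then

$$S_v(\beta)=\frac{S_{v'}(\beta^2)+\beta S_{v''}(\beta^2)}{1+\beta}.$$

Apply Lemma 5.2 at $\beta^2$, extending words by zeros and using a rational exponent in $(2\alpha,1)$. For each of the lengths $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$, the set of points of $(-1,1)$ not approximated within $2^{-\alpha k}$ has measure tending to zero.

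So for large $k$ and every $y\in Y$, there is $z$ with $|z|<\operatorname{dist}(Y,\{\pm1\})$ such that some $S_{v'}(\beta^2)$ approximates $y+\beta z$ and some $S_{v''}(\beta^2)$ approximates $y-z$. The weighted average of these two targets is $y$. □

*Lemma 5.4:* For a.e. $\theta$, a.e. $\beta\in J$ is $\alpha$-reachable for all $\alpha\in(0,1)$. For every $\theta$, a.e. $\beta\in J$ with $\beta>2^{-1/2}$ is $\alpha$-reachable for all $\alpha\in(0,1/2)$.

*Proof:* Take $x$ from Lemma 4.1 with $\beta_*=\beta$. If $x$ is eventually constant, then $\beta$ is a root of one of countably many nonzero polynomials. We discard these $\beta$.

Choose a prefix $u$ of $x$ so long that every sequence beginning with $u$ has derivative at most $-c_0/2$ at $\beta$. The remaining tail of $x$ is not constant, so

$$y=\beta^{-|u|}\big(\theta-S_u(\beta)\big)\in(-1,1).$$

Every test $w=uv1$ satisfies the derivative condition in (7).

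For the first claim, let $\bar v=v1uv1u\cdots$. Then

$$g_w(\beta)-\theta=\beta^{|u|}\big(f_{\bar v}(\beta)-y\big).$$

There are countably many words $u$, and for each one the map $(\beta,\theta)\mapsto(\beta,y)$ is a diffeomorphism. Lemma 5.2 therefore applies for a.e. $(\beta,\theta)$.

For the second claim, use

$$(1-\beta^{|w|})\big(g_w(\beta)-\theta\big)=\beta^{|u|}\Big(S_v(\beta)-y+\beta^{|v|}(1-\beta+\beta\theta)\Big).$$

For large $|v|$, the targets $y-\beta^{|v|}(1-\beta+\beta\theta)$ lie in a compact subset of $(-1,1)$, so Lemma 5.3 applies.

In both cases, starting from an exponent slightly above $\alpha$ absorbs the constant factors and the fixed difference $|w|-|v|$. □

*Theorem 5.5:* Fix any initial state $V_0$.

(i) For a.e. $\theta$, Algorithm 1 satisfies

$$P_T=(1+o(1))\sqrt{2T}\qquad\text{for a.e. }\beta\in J.$$

No policy has $\limsup P_T/\sqrt{2T}>1$ on a set of $\beta$ of positive measure, even if it knows $V_0$ and $T$.

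(ii) For every $\theta$, including $\theta=0$, Algorithm 1 satisfies

$$\liminf P_T/\sqrt T\ge\max\Big(1,\sqrt{2\log(1/\beta)}\Big)\qquad\text{for a.e. }\beta\in J.$$

Every policy has $\limsup P_T/\sqrt T\le\sqrt{2N}$ for a.e. $\beta\in J$. If $\theta=0$ and $b\le2/3$, this upper bound improves to $\sqrt2$.

*Proof:* The upper bounds follow from Lemma 3.1 and Theorem 3.3. The lower bounds follow from Theorem 4.3 and Lemmas 4.4 and 5.4. In (ii), note that $2\log(1/\beta)\ge1$ when $\beta\le2^{-1/2}$. □

Algorithm 1 determines $\beta$ exactly in the limit, yet by Theorem 3.6 it cannot determine $V_0$. The last result shows that the obstacle is the time at which $\beta$ becomes known.

*Theorem 5.6:* For a.e. $(\beta,\theta)\in J\times(-1,1)$, a robot that is told $\beta$ in advance can determine every $V_0$ from the infinite record. The same holds for every $\theta$ and a.e. $\beta\in J$ with $\beta>2^{-1/2}$.

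*Proof:* At time $t$, choose a rational $V_*\in[-1,1]$ and a rational $\sigma>0$. Let $x=(\lambda_{t-1},\dots,\lambda_0,V_*,V_*,\dots)$. There are only countably many such sequences. Playing a word $v$ of length $k$ gives

$$V_{t+k}=f_{vx}(\beta)+\beta^{t+k}(V_0-V_*).$$

In the first case, apply Lemma 5.2 with $\bar v=vx$ and $\log(1/\beta)<\alpha<1$. In the second, apply Lemma 5.3 with target $\theta-\beta^kf_x(\beta)$ and $\log(1/\beta)<\alpha<1/2$.

Since $2^{-\alpha k}=o(\beta^k)$, for large $k$ some $v$ satisfies $|f_{vx}(\beta)-\theta|<\sigma\beta^{t+k}$. The action $A_{t+k}$ then certifies either $V_0>V_*-\sigma$ or $V_0<V_*+\sigma$. Running through all pairs $(V_*,\sigma)$ determines $V_0$. □

## VI. Conclusion

A robot can identify a Rescorla-Wagner learning rate below one half from binary actions, but $n$ bits typically take on the order of $n^2$ interactions and $n^2$ mismatches. For almost every threshold and rate, the optimal number of interactions is $(1+o(1))n^2/2$. The human forgets the initial state exponentially fast, so the robot learns the rate too late to recover that state.

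For the symmetric threshold of [1], the exact constant remains open. For a.e. $\gamma\in[1/3,1/2)$, the optimal coefficient of $\sqrt T$ lies between $\sqrt{2\log(1/(1-\gamma))}>1.08$ and $\sqrt2$, and these bounds meet as $\gamma\to1/2$. Our results count interactions only. We do not claim that the search in line 3 of Algorithm 1 is computationally efficient, although the explicit greedy tests already attain the optimal order.
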